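# A short proof of the Bahadur–Kiefer representation for discretely sampled stable Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Wu (2009) obtained a uniform Bahadur–Kiefer representation for the kernel median estimator of a positive deterministic volatility function with four bounded derivatives, when the driving process is symmetric stable with known index. We give a short proof with the same remainder. The only probabilistic estimate is an elementary bound on the number of sample points in a rectangle. Summation by parts and Taylor's formula then give one equation, from which both the uniform rate and the representation follow. The proof covers every symmetric, compactly supported kernel of bounded variation with integral one. We also give a direct proof of the central limit theorem for their index estimator, for positive deterministic volatility with Hölder exponent above $1/4$ instead of $1/2$.

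*JEL classification:* C13, C14

*Keywords:* Bahadur–Kiefer representation; Lévy process; Quantile regression; Spot volatility; Stable index

## 1. Introduction

Stable laws have served as models for heavy-tailed price changes since Mandelbrot (1963). Their infinite variance rules out the usual least-squares theory and makes local medians a natural tool for estimating volatility. A median has no linear form, so inference rests on approximating it by a sum, in the manner of Bahadur (1966) and Kiefer (1967).

Zhao and Wu (2009), hereafter ZW, developed this theory for the model

$$X_t=\int_0^t\sigma(s)\,\mathrm dZ_s,\qquad 0\le t\le T, \tag{1}$$

observed at equally spaced times. Here $T$ is fixed, $\sigma$ is positive and deterministic, and $Z$ is a symmetric stable Lévy process with index $\alpha\in(0,2]$. Their Theorem 1 is a central limit theorem for an estimator of $\alpha$. Their central result, Theorem 2, is a uniform Bahadur–Kiefer representation for a kernel median estimator of $\sigma$, with $\alpha$ known and $\sigma$ having four bounded derivatives. Their other two theorems are deduced from the representation and are not revisited here. For recent work on spot volatility in pure-jump models, see Yan et al. (2026).

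Our main goal is a simpler proof of the representation. ZW expand the mean of a weighted empirical process near the true volatility and bound its oscillation on a shrinking neighborhood. That bound requires bracketing the kernel and the moving threshold on a fine grid in time and level. A separate monotonicity argument then places the estimator in the neighborhood. Two observations remove most of this work.

First, the kernel can be kept out of the probability. We bound the unweighted number of observations in a rectangle, for all rectangles at once. The bound involves no kernel, bandwidth, time point or threshold curve, and everything after it is deterministic.

Second, on the logarithmic scale the mean has a single expansion that is valid on the whole line. The estimator can therefore be substituted into it before anything is known about its position. No localization or monotonicity argument is needed.

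Representations for conditional quantiles in other models include those of Chaudhuri (1991), Kong et al. (2010), Guerre and Sabbah (2012) and Zhao et al. (2014). These allow local polynomials or dependent data, which we do not treat. Guerre and Sabbah (2012) obtain uniformity in the bandwidth for nonnegative Lipschitz kernels, using a maximal inequality under bracketing entropy. Ahidar-Coutrix (2026) treats directional quantiles by a deterministic reduction to slabs, followed by Vapnik–Chervonenkis bounds. The proof below uses no theorem on empirical processes.

Its ingredients are classical. Viewing the remainder as an increment of an empirical process, to be bounded by an exponential inequality on a grid, is the idea of Bahadur (1966). Oscillations over rectangles were studied by Stute (1984), and Mösching and Dümbgen (2020) work with all blocks of consecutive observations. Removing a kernel by partial integration goes back at least to Nadaraya (1965); see Härdle et al. (1988) for a related reduction to step kernels. The square-root tail bound for binomial counts is due to Okamoto (1959). What is offered here is their combination into a short proof.

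Our second goal is the index estimator. ZW approximate the sums of adjacent increments by equally weighted sums and control the error by truncation. We compute the mean of each pair's contribution exactly. This removes the approximation and weakens their Hölder condition from $\iota>1/2$ to $\iota>1/4$.

Section 2 collects the facts about stable laws that we use. Sections 3 and 4 state the results for $\alpha$ and $\sigma$, and Section 5 contains the proofs.

## 2. Stable Lévy processes on the logarithmic scale

Let $\mathbb E\exp(\sqrt{-1}\,uZ_t)=\exp(-t|cu|^\alpha)$ with $c>0$, and let $Z_1'$ be an independent copy of $Z_1$. We use three textbook facts (Samorodnitsky and Taqqu, 1994, Chapters 1 and 3).

(i) Integrals of a continuous function $\sigma>0$ against $Z$ over nonoverlapping intervals are independent, and $\int_J\sigma\,\mathrm dZ\overset{\mathcal D}{=}(\int_J\sigma^\alpha)^{1/\alpha}Z_1$. For $p,q>0$, we have $pZ_1+qZ_1'\overset{\mathcal D}{=}(p^\alpha+q^\alpha)^{1/\alpha}Z_1$.

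(ii) $Z_1$ has a bounded density and $\mathbb E|Z_1|^{\alpha/2}<\infty$. Hence $\log|Z_1|$ has moments of all orders.

(iii) $Z_1\overset{\mathcal D}{=}SG$, where $G$ is standard normal and $S>0$ is independent of $G$. The factor $S$ is constant if $\alpha=2$.

Let $H$ be the distribution function of $\log|Z_1|$. The density of $\log|G|$ is $\sqrt{2/\pi}\exp(x-e^{2x}/2)$, which is positive and has bounded derivatives of all orders. By (iii), $H'$ is a mixture of translates of this density. Therefore

$$H'>0\ \text{ on }\mathbb R,\qquad \sup_{x\in\mathbb R}|H^{(k)}(x)|<\infty\quad\text{for every }k\ge0. \tag{2}$$

The process (1) is observed at times $i\Delta$, $0\le i\le n$, where $\Delta=T/n$. Suppose that $\sigma$ is continuous and positive on $[0,T]$, and put $\lambda=\log\sigma$. By (i) and the mean value theorem for integrals, there are nonrandom points $\tau_i\in[(i-1)\Delta,i\Delta]$ such that

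$$D_i:=X_{i\Delta}-X_{(i-1)\Delta}=\Delta^{1/\alpha}\sigma(\tau_i)W_i, \tag{3}$$

where $W_1,\dots,W_n$ are independent copies of $Z_1$. Write $Y_i=\Delta^{-1/\alpha}|D_i|$ and $y_i=\log Y_i$. The $y_i$ are independent and follow an exact location model:

$$\mathbb P(y_i\le x)=H\{x-\lambda(\tau_i)\}. \tag{4}$$

## 3. Estimating α: pairing the increments

For even $n$, the two-scale estimator of ZW is $\hat\alpha=\log2/(S_n^*-S_n)$, where

$$S_n=\frac1n\sum_{i=1}^n\log|D_i|,\qquad S_n^*=\frac2n\sum_{j=1}^{n/2}\log|D_{2j-1}+D_{2j}|.$$

We keep the two scales together and write

$$S_n^*-S_n=\frac2n\sum_{j=1}^{n/2}\xi_j,\qquad \xi_j=\log\frac{|D_{2j-1}+D_{2j}|}{|D_{2j-1}D_{2j}|^{1/2}}. \tag{5}$$

Multiplying both increments by the same number leaves $\xi_j$ unchanged, so only the ratio of two neighboring volatilities matters. Self-normalization is also used to remove a varying scale by Todorov (2015).

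**Theorem 1.** *Let $\alpha\in(0,2]$. Suppose that $\sigma$ is positive on $[0,T]$ and uniformly Hölder continuous with exponent $\iota\in(1/4,1]$. Then, as $n\to\infty$ through even integers, $\sqrt n(\hat\alpha-\alpha)\Rightarrow N(0,\varsigma_\alpha^2)$, where*

$$\varsigma_\alpha^2=\frac{\alpha^4}{2(\log2)^2}\,\mathbb E\Big[2\log|Z_1+Z_1'|-\log|Z_1|-\log|Z_1'|-\frac{2\log2}{\alpha}\Big]^2<\infty .$$

Theorem 1 of ZW is the case $\iota>1/2$. The gain arises because the mean of $\xi_j$ is an even function of the logarithm of the volatility ratio, so the bias is of second order.

## 4. Median-quantile estimation of σ

As in ZW, we now take $\alpha$ as known and choose $c$ so that $|Z_1|$ has median one. Let $f_\alpha$ be the density of $|Z_1|$. Since $H'(x)=e^xf_\alpha(e^x)$,

$$H(0)=\tfrac12,\qquad H'(0)=f_\alpha(1),\qquad H''(0)=f_\alpha(1)+f_\alpha'(1). \tag{6}$$

For a kernel $K$ and a bandwidth $b>0$, the estimator $\hat\sigma_b(t)$ is any minimizer over $\theta\in\mathbb R$ of

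$$\sum_{i=1}^nw_i|Y_i-\theta|,\qquad w_i=w_i(t)=\frac\Delta b\,K\Big(\frac{i\Delta-t}{b}\Big). \tag{7}$$

### 4.1. The uniform representation

**Definition 1.** For $\omega>0$, let $\mathcal K_\omega$ be the set of symmetric functions $K$ of bounded variation that vanish outside $[-\omega,\omega]$ and satisfy $\int K=1$. Put $\psi_K=\frac12\int u^2K(u)\,\mathrm du$.

This class contains every kernel admitted by ZW, since a bounded derivative on the support implies bounded variation.

**Condition 1.** The function $\sigma$ has bounded derivatives up to order four on $[0,T]$, and $\inf_{[0,T]}\sigma>0$.

Write $\varepsilon=(\log n)/(nb)$ and define

$$Q_b(t)=\sum_{i=1}^nw_i\big[\mathbf 1_{Y_i\le\sigma(t)}-\mathbb P\{Y_i\le\sigma(t)\}\big],\qquad 
\rho_\sigma(t)=\sigma''(t)-\Big[2+\frac{f_\alpha'(1)}{f_\alpha(1)}\Big]\frac{\sigma'(t)^2}{\sigma(t)},$$

$$R_n=b^4+\Big(\frac{\log n}{nb}\Big)^{3/4}+\Big(\frac{b\log n}{n}\Big)^{1/2}=b^4+\varepsilon^{3/4}+b\sqrt\varepsilon .$$

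**Theorem 2.** *Let $\alpha\in(0,2]$, let $|Z_1|$ have median one, let $K\in\mathcal K_\omega$, and assume Condition 1. There are constants $C,\eta>0$, depending only on $(\alpha,T,\sigma,K)$, and events $\Omega_n$, $n\ge2$, with $\mathbb P(\Omega_n)\ge1-2n^{-2}$, for which the following holds. On $\Omega_n$, for every $b>0$ with $b+\varepsilon\le\eta$ and every $t\in[\omega b,T-\omega b]$, a minimizer of (7) exists, and every minimizer satisfies*

$$|\hat\sigma_b(t)-\sigma(t)|\le C(b^2+\sqrt\varepsilon), \tag{8}$$

$$\Big|\hat\sigma_b(t)-\sigma(t)+\frac{\sigma(t)}{f_\alpha(1)}Q_b(t)-b^2\psi_K\rho_\sigma(t)\Big|\le CR_n. \tag{9}$$

Taking $b=b_n$ with $b_n+(\log n)/(nb_n)\to0$ gives both parts of Theorem 2 of ZW. (Their part (ii) prints the right endpoint as $1-\omega b_n$; we read this as $T-\omega b_n$, as in their part (i).)

Three further properties come at no cost. By the Borel–Cantelli lemma, the bounds hold almost surely for all large $n$. They hold for all admissible bandwidths at once, so $b$ may depend on the data. Finally, $K$ may jump or change sign, whereas the argument in ZW uses that $K$ is Lipschitz and nonnegative.

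## 5. Proofs

### 5.1. Proof of Theorem 1

For $d\in\mathbb R$, let

$$\xi(d)=\log|e^dZ_1+e^{-d}Z_1'|-\tfrac12\log|Z_1|-\tfrac12\log|Z_1'|.$$

By (3) and (5), the $\xi_j$ are independent and $\xi_j\overset{\mathcal D}{=}\xi(d_j)$, where $d_j=\{\lambda(\tau_{2j-1})-\lambda(\tau_{2j})\}/2=O(n^{-\iota})$ uniformly in $j$.

By fact (i), the first term of $\xi(d)$ is distributed as $\log|Z_1|+\alpha^{-1}\log(2\cosh\alpha d)$. With fact (ii), this gives

$$\mathbb E\xi(d)=\frac{\log(2\cosh\alpha d)}{\alpha}=\frac{\log2}{\alpha}+O(d^2),\qquad \sup_{|d|\le1}\mathbb E|\xi(d)|^3<\infty .$$

As $d\to0$, we have $\xi(d)\to\xi(0)$ almost surely. Uniform integrability then yields $\operatorname{Var}\xi(d)\to v:=\operatorname{Var}\xi(0)$, and $v>0$ because $\xi(0)$ is not constant.

Lyapunov's central limit theorem therefore applies to the average in (5). Its mean is $(\log 2)/\alpha+O(n^{-2\iota})$, and $n^{-2\iota}=o(n^{-1/2})$. Hence

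$$\sqrt n\Big(S_n^*-S_n-\frac{\log2}{\alpha}\Big)\Rightarrow N(0,2v).$$

The delta method for $x\mapsto(\log2)/x$ gives the limiting variance $2v\alpha^4/(\log2)^2=\varsigma_\alpha^2$. ⋄

### 5.2. Proof of Theorem 2

A *block* is a set of consecutive indices in $\{1,\dots,n\}$. For a block $A$ and an interval $I\subset\mathbb R$, bounded or not, put

$$N(A,I)=\sum_{i\in A}\mathbf 1_{y_i\in I},\qquad m(A,I)=\sum_{i\in A}\mathbb P(y_i\in I).$$

Thus $N(A,I)$ counts the points $(i,y_i)$ in the rectangle $A\times I$.

**Lemma 1.** *Let $y_1,\dots,y_n$, $n\ge2$, be independent with continuous distribution functions. On an event of probability at least $1-2n^{-2}$, for all blocks $A$ and all intervals $I$,*

$$\big|\sqrt{N(A,I)}-\sqrt{m(A,I)}\big|\le5\sqrt{\log n}. \tag{10}$$

**Proof.** First fix $A$ and $I$, and omit them from the notation. If $m=0$, then $N=0$ almost surely, so let $m>0$. Take $a>0$ and put $r=a/\sqrt m$. Let $E$ be the event $\{\sqrt N\ge a\}$ if $r\ge1$, and $\{\sqrt N\le a\}$ if $r<1$. In both cases $r^N\ge r^{a^2}$ on $E$. Independence gives $\mathbb Er^N\le e^{m(r-1)}$. By Markov's inequality and $\log r\ge1-1/r$,

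$$\mathbb P(E)\le\exp\{m(r-1)-a^2(1-1/r)\}=\exp\{-(a-\sqrt m)^2\}.$$

Hence $\mathbb P(|\sqrt N-\sqrt m|>x)\le2e^{-x^2}$ for all $x>0$.

Now cut $\mathbb R$ into $n$ consecutive cells, each containing on average exactly one of $y_1,\dots,y_n$. There are at most $n^2$ blocks and at most $n^2$ unions of consecutive cells. Take $x=\sqrt{6\log n}$. With probability at least $1-2n^{-2}$, all these pairs satisfy $|\sqrt N-\sqrt m|\le x$.

An arbitrary interval $I$ satisfies $I^-\subset I\subset I^+$, where $I^\pm$ are unions of consecutive cells, possibly empty, that differ by at most two cells. So $|m(A,I^\pm)-m(A,I)|\le2$, and

$$\sqrt{m(A,I)}-\sqrt2-x\le\sqrt{N(A,I^-)}\le\sqrt{N(A,I)}\le\sqrt{N(A,I^+)}\le\sqrt{m(A,I)}+\sqrt2+x .$$

Finally, $x+\sqrt2\le5\sqrt{\log n}$. ⋄

Let $\Omega_n$ be the event of Lemma 1, intersected with the almost sure event that the $Y_i$ are positive and distinct. The rest of the argument is deterministic. We work on $\Omega_n$, with $b+\varepsilon\le\eta\le1$ and $t\in[\omega b,T-\omega b]$. The constants in $O(\cdot)$ depend only on $(\alpha,T,\sigma,K)$.

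Let $V$ be the total variation of $K$ on $\mathbb R$, so that $|K|\le V$. The indices with $|i\Delta-t|\le\omega b$ form a block $\{p,\dots,q\}$ of size $O(nb)$, and $w_i=0$ outside it. In particular, $\max_i|w_i|\le V\Delta/b=O(\varepsilon)$ and $\sum_i|w_i|=O(1)$. For an interval $I$ of length $|I|\le\infty$, define

$$\nu_t(I)=\sum_{i=1}^nw_i\{\mathbf 1_{y_i\in I}-\mathbb P(y_i\in I)\}.$$

**Lemma 2.** *(a) For every interval $I$,*

$$\nu_t(I)=O\big(\sqrt{\varepsilon\min(1,|I|)}+\varepsilon\big). \tag{11}$$

*(b) If $|g^{(k)}|\le M$ on $[0,T]$ for $k=0,\dots,4$, then*

$$\sum_{i=1}^nw_ig(\tau_i)=g(t)+b^2\psi_Kg''(t)+O\{M(b^4+\varepsilon)\}. \tag{12}$$

**Proof.** (a) Put $A_k=\{p,\dots,k\}$ and $w_{q+1}=0$. Summation by parts gives

$$\nu_t(I)=\sum_{k=p}^q(w_k-w_{k+1})\{N(A_k,I)-m(A_k,I)\},\qquad \sum_{k=p}^q|w_k-w_{k+1}|\le\frac{V\Delta}{b}.$$

By (10), $|N-m|\le10\sqrt{m\log n}+25\log n$. By (2) and (4), $m(A_k,I)=O\{nb\min(1,|I|)\}$. These bounds give (11).

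(b) Put $\phi(u)=b^{-1}K\{(u-t)/b\}$, so that $w_i=\Delta\phi(i\Delta)$. Let $V_i$ be the variation of $\phi$ on $[(i-1)\Delta,i\Delta]$. For $u$ in this interval,

$$|\phi(i\Delta)g(\tau_i)-\phi(u)g(u)|\le M(V_i+|w_i|).$$

Integrate over the interval and sum over $i$. Since $\sum_iV_i\le V/b$, the left side of (12) is within $O(M\Delta/b)=O(M\varepsilon)$ of $\int_0^T\phi g=\int K(z)g(t+bz)\,\mathrm dz$. Now expand $g(t+bz)$ to third order, with remainder $O(Mb^4)$. The odd terms integrate to zero by symmetry. ⋄

**Proof of Theorem 2.** By (12) with $g=1$, we have $\sum_iw_i>0$ if $\eta$ is small. The criterion (7) is piecewise linear. It decreases strictly to the left of all the $Y_i$ and increases strictly to their right. So minimizers exist and are positive. Take any minimizer and put $h=\log\{\hat\sigma_b(t)/\sigma(t)\}$.

The right slope of (7) at $\theta$ is $2\sum_iw_i(\mathbf 1_{Y_i\le\theta}-\frac12)$. As the $Y_i$ are distinct, the left slope differs from it by at most $2\max_i|w_i|$. At a minimizer, zero lies between the two slopes. Thus

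$$\sum_{i=1}^nw_i\big(\mathbf 1_{y_i\le\lambda(t)+h}-\tfrac12\big)=O(\varepsilon). \tag{13}$$

For $x\in\mathbb R$, apply (12) to $g(u)=H\{\lambda(t)+x-\lambda(u)\}-\frac12$. By (4), $g(\tau_i)=\mathbb P\{y_i\le\lambda(t)+x\}-\frac12$. Also $g(t)=H(x)-\frac12$, and

$$g''(t)=B_t(x):=H''(x)\lambda'(t)^2-H'(x)\lambda''(t).$$

By (2) and Condition 1, one constant $M$ serves for all $x$ and $t$, and $B_t$ is bounded and Lipschitz uniformly in $t$. We may therefore take $x=h$, and (13) becomes

$$H(h)-\tfrac12+b^2\psi_KB_t(h)+\nu_t\big((-\infty,\lambda(t)+h]\big)=O(b^4+\varepsilon). \tag{14}$$

Both assertions follow from (14). Put $\delta=b^2+\sqrt\varepsilon$.

By (11) and (14), $H(h)-H(0)=O(\delta)$. Since $H$ is strictly increasing, this forces $|h|\le1$ if $\eta$ is small. Since $\min_{[-1,1]}H'>0$, it follows that $h=O(\delta)$. Consequently

$$\hat\sigma_b(t)-\sigma(t)=\sigma(t)(e^h-1)=\sigma(t)h+O(\delta^2), \tag{15}$$

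which proves (8).

Now insert $h=O(\delta)$ into the three terms of (14). By (6), $H(h)-\frac12=f_\alpha(1)h+O(\delta^2)$. Next, $b^2B_t(h)=b^2B_t(0)+O(\delta^2)$. The last term differs from $\nu_t((-\infty,\lambda(t)])=Q_b(t)$ by $\pm\nu_t(I)$ for an interval $I$ of length $|h|$, and this is $O(\sqrt{\varepsilon\delta}+\varepsilon)$ by (11). As $b^4+\varepsilon\le\delta^2$, we obtain

$$f_\alpha(1)h+b^2\psi_KB_t(0)+Q_b(t)=O(\delta^2+\sqrt{\varepsilon\delta}). \tag{16}$$

From (6), $\lambda'=\sigma'/\sigma$ and $\lambda''=\sigma''/\sigma-(\sigma'/\sigma)^2$, we get $B_t(0)=-f_\alpha(1)\rho_\sigma(t)/\sigma(t)$. Moreover,

$$\delta^2+\sqrt{\varepsilon\delta}\le2b^4+2\varepsilon+b\sqrt\varepsilon+\varepsilon^{3/4}\le3R_n .$$

Multiplying (16) by $\sigma(t)/f_\alpha(1)$ and using (15) proves (9). ⋄

## References

Ahidar-Coutrix, A., 2026. Bahadur–Kiefer theory for the sliced quantile process. arXiv:2612.23403.

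Bahadur, R.R., 1966. A note on quantiles in large samples. The Annals of Mathematical Statistics 37, 577–580.

Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. The Annals of Statistics 19, 760–777.

Guerre, E., Sabbah, C., 2012. Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. Econometric Theory 28, 87–129.

Härdle, W., Janssen, P., Serfling, R., 1988. Strong uniform consistency rates for estimators of conditional functionals. The Annals of Statistics 16, 1428–1449.

Kiefer, J., 1967. On Bahadur's representation of sample quantiles. The Annals of Mathematical Statistics 38, 1323–1342.

Kong, E., Linton, O., Xia, Y., 2010. Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. Econometric Theory 26, 1529–1564.

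Mandelbrot, B., 1963. The variation of certain speculative prices. Journal of Business 36, 394–419.

Mösching, A., Dümbgen, L., 2020. Monotone least squares and isotonic quantiles. Electronic Journal of Statistics 14, 24–49.

Nadaraya, E.A., 1965. On non-parametric estimates of density functions and regression curves. Theory of Probability and Its Applications 10, 186–190.

Okamoto, M., 1959. Some inequalities relating to the partial sum of binomial probabilities. Annals of the Institute of Statistical Mathematics 10, 29–35.

Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes. Chapman & Hall, New York.

Stute, W., 1984. The oscillation behavior of empirical processes: The multivariate case. The Annals of Probability 12, 361–379.

Todorov, V., 2015. Jump activity estimation for pure-jump semimartingales via self-normalized statistics. The Annals of Statistics 43, 1831–1864.

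Yan, C., Chen, D., Li, J., 2026. Nonparametric inference for spot volatility in pure-jump semimartingales. arXiv:2601.18371.

Zhao, Z., Wei, Y., Lin, D.K.J., 2014. Asymptotics of nonparametric L-1 regression models with dependent data. Bernoulli 20, 1532–1559.

Zhao, Z., Wu, W.B., 2009. Nonparametric inference of discretely sampled stable Lévy processes. Journal of Econometrics 153, 83–92.
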